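# Low rank matrix recovery from approximate 4-designs: the price of trace norm error

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider the recovery of Hermitian $n\times n$ matrices of approximate rank $r$ from $m$ rank one measurements, sampled independently from an approximate 4-design of trace norm accuracy $\theta$. Kabanava, Rauhut and Terstiege obtained stable and robust recovery for $\theta\le 1/4$ and $m\ge Crn\log n$. We show that for every $\theta\le n^2/150$, nuclear norm minimization is uniformly stable and robust with probability at least $9/10$ once $m\ge C(rn+\sqrt r\,\theta)$.**

**Conversely, we construct designs for which every decoder with bounded noise amplification needs $c\min\{n^2,\,rn+\sqrt r\,\theta\}$ measurements, even on positive semidefinite matrices of rank at most $r$. For $\theta\le n^2/150$, this determines the worst case number of measurements up to constants throughout the undersampled range $rn+\sqrt r\,\theta\le n^2$. At $\theta=40n^2$, recovery can be impossible for every $m$. For $225n\le\theta\le n^{3/2}$, nuclear norm minimization can need order $\theta$ measurements even for a single rank two matrix without noise.**

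## I. Low rank matrix recovery from approximate designs

Let $\mathcal H_n$, $n\ge2$, be the space of Hermitian $n\times n$ matrices. We wish to reconstruct $X\in\mathcal H_n$ from
$$b=\mathcal A(X)+\varepsilon,\qquad \mathcal A(X)=(a_j^*Xa_j)_{j=1}^m,\qquad\|\varepsilon\|_2\le\eta. \tag{1}$$
The standard decoder is the convex program
$$\min_{Z\in\mathcal H_n}\|Z\|_1\quad\text{subject to }\|\mathcal A(Z)-b\|_2\le\eta, \tag{2}$$
where $\|\cdot\|_1$ is the nuclear norm. In quantum state tomography, the vectors $a_j$ often come from an ensemble that only approximately reproduces the first few moments of the uniform distribution.

**Definition 1** ([1], [11])**.** Let $w$ be a finitely supported random unit vector in $\mathbb C^n$, and let $w^0$ be uniform on the unit sphere. The *additive error* of order $t$ is
$$\delta_t=\big\|\mathbb E(ww^*)^{\otimes t}-\mathbb E(w^0w^{0*})^{\otimes t}\big\|_1 .$$
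The law of $w$ is an *approximate $t$-design of (trace norm) accuracy $\theta$* if $\delta_t\le\theta/\binom{n+t-1}{t}$. It is *exact* if $\delta_t=0$.

Throughout, $a_1,\dots,a_m$ are independent copies of $a=\sqrt n\,w$. The normalization in [9] differs from this by a bounded factor.

Theorem 7 of Kabanava, Rauhut and Terstiege [9] treats 4-designs of accuracy $\theta\le1/4$, that is, of additive error about $n^{-4}$. We determine how far this hypothesis can be relaxed, and how many additional measurements a less accurate design costs.

### A. Notation

We write $\|Z\|_p$ for the Schatten $p$-norm and $\sigma_1(Z)\ge\sigma_2(Z)\ge\dots$ for the singular values. A Hermitian matrix has positive and negative parts $Z_\pm$, and $|Z|=Z_++Z_-$. For a function $f$ of $a$, we put $\|f\|_{L_2}^2=\mathbb E|f(a)|^2$ and $\mathbb E_mf=\frac1m\sum_jf(a_j)$. The letters $C,c$ denote positive absolute constants that may change from line to line.

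## II. Main results

### A. The recovery guarantee

**Theorem 2.** *Consider an approximate 4-design of accuracy $\theta\le n^2/150$. Let $1\le r\le n$, $0<\rho<1$ and*
$$m\ge C_1\big(\rho^{-2}rn+\rho^{-1}\sqrt r\,\theta\big).$$
*Put $B=\min\{\rho^{-2}r,\,1+\theta\}+\theta^2/n^2$. With probability at least $1-e^{-C_2m/B}\ge 9/10$, for all $X\in\mathcal H_n$ and all data (1), every solution $\hat X$ of (2) satisfies*
$$\|X-\hat X\|_2\le\frac{2(1+\rho)^2}{(1-\rho)\sqrt r}\sum_{j>r}\sigma_j(X)+\frac{(3+\rho)C_3}{1-\rho}\cdot\frac{\eta}{\sqrt m}.$$
*The constants $C_1,C_2,C_3$ are absolute.*

In particular, $O(rn)$ measurements suffice up to accuracy of order $n\sqrt r$.

The guarantees in [11], [9], [8] require $\theta\le1/4$ and order $rn\log n$ measurements. Huang and Li [7] recently removed the logarithm for 4-design sampling. Gilles [4] treats approximate 3-designs of accuracy $1/4$, which by a partial trace covers 4-designs with $\theta\le(n+3)/16$. That result uses order $r^3n\log n$ measurements and has an additional factor $r$ in the noise term.

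### B. Lower bounds

Our main lower bound applies to a much weaker requirement than the conclusion of Theorem 2.

**Definition 3.** The map $\mathcal A$ is *$D$-robust at rank $r$* if there is a decoder $\mathcal D$ such that $\|X-\mathcal D(b,\eta)\|_2\le D\eta/\sqrt m$ for all positive semidefinite $X$ of rank at most $r$ and all data (1). The decoder may depend on $\mathcal A$ and need not be efficient.

**Theorem 4.** *Let $n\ge4$.*

*(a) For every $\theta\ge0$ there is an approximate 4-design of accuracy $\theta$, which is also an exact 2-design, with the following property. If $1\le r\le n$, $D\ge1$ and*
$$m\le c_1D^{-2}\min\{n^2,\ rn+\sqrt r\,\theta\},$$
*then with probability at least $9/10$ the map $\mathcal A$ is not $D$-robust at rank $r$. The constant $c_1>0$ is absolute.*

*(b) There is an approximate 4-design of accuracy $40n^2$ for which $\mathcal A(e_1e_1^*)=\mathcal A(e_2e_2^*)$ for every sample of every size.*

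Theorem 2 with $\rho=1/2$ gives $D$-robustness for an absolute constant $D$. Hence the worst case number of measurements is
$$m\asymp rn+\sqrt r\,\theta$$
whenever $\theta\le n^2/150$ and $rn+\sqrt r\,\theta\le n^2$. For $r=o(n)$, order $rn$ measurements suffice for all designs of accuracy $\theta$ if and only if $\theta=O(n\sqrt r)$. When $rn+\sqrt r\,\theta>n^2$, Theorem 4 shows that order $n^2$ measurements are necessary, and we do not claim a matching upper bound.

The closest earlier lower bound is the quadratic bound of Gross, Krahmer and Kueng [5] for 2-designs. It uses two states that only rare measurement vectors can distinguish, and our example shares this idea. In our example, however, missing the rare vectors accounts only for $m\gtrsim\theta^2/n^2$. The larger bound $\sqrt r\,\theta$ arises because a small perturbation of the two states cancels the informative measurements after they have been sampled.

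The same effect defeats nuclear norm minimization without noise.

**Theorem 5.** *Let $225n\le\theta\le n^{3/2}$. There is an approximate 4-design of accuracy $\theta$ such that, if $m\le c_2\theta$, then with probability at least $9/10$ the matrix $Z_0=e_1e_1^*-e_2e_2^*$ does not solve (2) for $b=\mathcal A(Z_0)$ and $\eta=0$. The constant $c_2>0$ is absolute.*

By Theorem 2, this order is sharp for rank two.

**Remark 6.** In terms of the additive error $\delta$, our rate is $rn+\sqrt r\,n^4\delta$. Raising the order of the design to any fixed $t>4$ does not change it. Indeed, $\delta_4\le\delta_t$, and the examples in Section IV are constructed for every $t$. Only the constants in the lower bounds depend on $t$.

## III. Proof of Theorem 2

As in [9], we verify the stable and robust rank null space property.

**Theorem 7** ([9, Theorem 8], [8, Theorem 3.1])**.** *Let $0<\rho<1$ and $\tau>0$. Suppose that every $M\in\mathcal H_n$ satisfies*
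$$\Big(\sum_{j\le r}\sigma_j(M)^2\Big)^{1/2}\le\frac\rho{\sqrt r}\sum_{j>r}\sigma_j(M)+\tau\|\mathcal A(M)\|_2. \tag{3}$$
*Then the error bound of Theorem 2 holds with $2\tau$ in place of $C_3/\sqrt m$.*

Put $R=\min\{n,4r/\rho^2\}$ and
$$T=\{Z\in\mathcal H_n:\ \|Z\|_2=1,\ \|Z\|_1\le\sqrt R\}.$$
If the left side of (3) exceeds the first term on the right, then $M/\|M\|_2\in T$. It therefore suffices to prove, with the stated probability, that
$$\inf_{Z\in T}\mathbb E_mf_Z^2\ge c,\qquad\text{where } f_Z(a)=a^*Za. \tag{4}$$

The small ball method [10], [13] counts the measurements that exceed one threshold. Here $f_Z$ may vanish with probability close to one, so we must also use the size of its rare large values. We split the values into layers, as is done for subsampled Fourier matrices in [6]. The main point is that a trace norm bound leaves few possibilities for the set on which $f_Z$ is large.

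We may assume $\theta\ge1/150$. In this section we put
$$\vartheta=24\theta\le n^2/6,\qquad K=\vartheta/n\le n .$$

### A. Moment estimates

Let $a^0=\sqrt n\,w^0$ and $\Delta=\mathbb E(aa^*)^{\otimes4}-\mathbb E(a^0a^{0*})^{\otimes4}$. Then $\|\Delta\|_1\le\vartheta$. The operator $|\Delta|$ commutes with permutations of the tensor factors, so its four one-factor marginals coincide. Call this marginal $\Sigma$. Thus $\Sigma\succeq0$ and $\operatorname{tr}\Sigma\le\vartheta$.

For $Y\in\mathbb C^{n\times n}$, put $f_Y(a)=a^*Ya$ and $\bar Y=Y-(\operatorname{tr}Y)I/n$. Let $\bar f_Y=f_{\bar Y}=f_Y-\operatorname{tr}Y$, and define
$$[Y]=\max\{\|Y\|_2,|\operatorname{tr}Y|\},\qquad\nu(Y)=\big(\|Y\Sigma^{1/2}\|_2\,\|Y\|_\infty\big)^{1/2}.$$
Note that $[\bar Y]\le\|Y\|_2$.

**Lemma 8.**

*(i) If $Y\in\mathcal H_n$, then $\mathbb Ef_Y^2\ge\frac12\|Y\|_2^2$ and $\mathbb E\bar f_Y^2\le2\|Y\|_2^2$.*

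*(ii) If $M\succeq0$, then $\mathbb E|f_Y|^2f_M\le6[Y]^2\operatorname{tr}M+n^{-1}\|Y\Sigma^{1/2}\|_2^2\|M\|_\infty$.*

*(iii) If $Y=\sum_iY_i$, then $\mathbb E|f_Y|^4\le24[Y]^4+\big(\sum_i\nu(Y_i)\big)^4$.*

*Proof.* The moment $\mathbb E\prod_{i\le k}f_{Y_i}(a^0)$ equals $n^k/(n(n+1)\cdots(n+k-1))$ times a sum over the permutations of $k$ letters. Each cycle of a permutation contributes the trace of the corresponding product as a factor. Hence the moment has modulus at most $k!\prod_i[Y_i]$. For Hermitian $Y$, the second moment is $\frac n{n+1}(\|Y\|_2^2+(\operatorname{tr}Y)^2)$.

To compare $a$ with $a^0$, we use
$$|\operatorname{tr}\Delta(Y_1\otimes Y_2^*\otimes Y_3\otimes Y_4^*)|\le\|Y_1\Sigma^{1/2}\|_2\|Y_2\Sigma^{1/2}\|_2\|Y_3\|_\infty\|Y_4\|_\infty. \tag{5}$$
To see this, diagonalize $\Delta=\sum_k\lambda_k\psi_k\psi_k^*$, and let $Y^{(i)}$ denote $Y$ acting on the $i$-th factor. The left side of (5) is at most
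$$\|Y_3\|_\infty\|Y_4\|_\infty\sum_k|\lambda_k|\,\|Y_1^{(1)}\psi_k\|_2\,\|Y_2^{(2)}\psi_k\|_2 .$$
Now apply Cauchy–Schwarz and $\sum_k|\lambda_k|\|Y^{(i)}\psi_k\|_2^2=\operatorname{tr}(\Sigma Y^*Y)$.

Since $f_{I/n}=1$, the choice $Y_3=Y_4=I/n$ shows that the two second moments differ by at most $\vartheta\|Y\|_\infty^2/n^2\le\|Y\|_2^2/6$. Applied to $Y$ and $\bar Y$, this gives (i). The choice $Y_3=M$, $Y_4=I/n$ gives (ii).

Finally, (5) also holds with the pairs $(Y_1,Y_2)$ and $(Y_3,Y_4)$ exchanged on the right. The geometric mean of the two bounds is $\prod_{i\le4}\nu(Y_i)$. Multilinear expansion gives (iii). ☐

### B. A weighted form of Mendelson's method

For $\Lambda>0$, define the clipped function
$$g_Z=\min\{f_{Z_+},\Lambda\}-\min\{f_{Z_-},\Lambda\}.$$
Then $|g_Z|\le|f_Z|$, and $g_Z=f_Z$ unless $f_{|Z|}>\Lambda$. By Lemma 8(i) and Chebyshev's inequality,
$$\mathbb P(g_Z\ne f_Z)\le2/u^2\qquad\text{if }Z\in T,\ \Lambda=\sqrt R+u,\ u>0. \tag{6}$$

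Let $\epsilon_j$ be independent random signs. We use the contraction principle in the following form [12, proof of Theorem 4.12]. If $\psi_j$ is $y_j$-Lipschitz and $U\subset\mathbb R^m$ is bounded, then
$$\mathbb E\sup_{u\in U}\sum_j\epsilon_j\psi_j(u_j)\le\mathbb E\sup_{u\in U}\sum_j\epsilon_jy_ju_j .$$
The next lemma replaces the matrix concentration bound of [9]. Gaussian smoothing is used for a related purpose in [14].

**Lemma 9.** *For fixed vectors $a_j$ of norm $\sqrt n$ and $y_j$-Lipschitz functions $\psi_j$,*
$$\mathbb E\sup_{Z\in T}\sum_j\epsilon_j\psi_j(g_Z(a_j))\le C(\Lambda\sqrt R\,n)^{1/2}\|y\|_2 .$$

*Proof.* For $x\ge0$, the quantity $\min\{x,\Lambda\}$ is an $e\Lambda$-Lipschitz function of $1-e^{-x/\Lambda}$. We apply contraction, separate $Z_+$ from $Z_-$, and apply contraction again. This bounds the left side by
$$2e\Lambda\ \mathbb E\sup_{M\succeq0,\ \operatorname{tr}M\le\sqrt R}\ \sum_j\epsilon_jy_j\big(1-e^{-f_M(a_j)/\Lambda}\big). \tag{7}$$
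If $G$ is a circular complex Gaussian vector with covariance $4M/\Lambda$, then
$$1-e^{-f_M(a_j)/\Lambda}=\mathbb E_G\big(1-\cos\operatorname{Re}\langle a_j,G\rangle\big).$$
Define
$$F(t)=\sup_{\|u\|_2\le t}\sum_j\epsilon_jy_j\big(1-\cos\operatorname{Re}\langle a_j,u\rangle\big).$$
This function is nonnegative and nondecreasing, and contraction gives $\mathbb EF(t)\le t\sqrt n\|y\|_2$.

Put $t_0^2=4\sqrt R/\Lambda$. Markov's inequality gives $\mathbb P(\|G\|_2>2^kt_0)\le4^{-k}$ for every admissible $M$. The supremum in (7) is therefore at most
$$F(t_0)+\sum_{k\ge0}4^{-k}F(2^{k+1}t_0),$$
whose expectation is at most $5t_0\sqrt n\|y\|_2$. ☐

**Lemma 10.** *Let $y$ be a fixed function of $a$ with $0\le y\le s'$, and let $\phi\ge0$ be 1-Lipschitz. Put $v_Z=\min\{y,\phi(g_Z)\}$. For $x>0$, with probability at least $1-e^{-x}$,*
$$\sup_{Z\in T}(\mathbb Ev_Z^2-\mathbb E_mv_Z^2)\le C\big(\|y\|_{L_2}\sqrt\kappa+\kappa\big),\qquad\kappa=\frac{\Lambda\sqrt R\,n+s'^2x}m .$$

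*Proof.* Call the supremum $\Gamma$. The map $t\mapsto\min\{y(a_j),\phi(t)\}^2$ is $2y(a_j)$-Lipschitz. Symmetrization and Lemma 9 give
$$\mathbb E\Gamma\le C\|y\|_{L_2}(\Lambda\sqrt R\,n/m)^{1/2}.$$
For functions with values in $[0,U]$ and variance at most $\sigma^2$, Bousquet's inequality [2] yields
$$\Gamma\le2\mathbb E\Gamma+\sigma\sqrt{2x/m}+2Ux/m$$
with probability at least $1-e^{-x}$. Take $U=s'^2$ and $\sigma=s'\|y\|_{L_2}$. ☐

### C. Covering the large values

Call a finite set $\mathcal N$ of real functions an *$(s,\gamma)$-cover* if, for every $Z\in T$, some $h\in\mathcal N$ satisfies
$$\big\|(|\bar f_Z-h|-s)_+\big\|_{L_2}\le\gamma .$$

**Lemma 11.** *Let $0<\gamma\le1$.*

*(a) If $s\ge C/\gamma$, there is an $(s,\gamma)$-cover with $\log|\mathcal N|\le C_\gamma R^{1/4}\vartheta/s^2$, where $C_\gamma$ depends only on $\gamma$.*

*(b) If $s\ge C\sqrt R/\gamma^2$, there is an $(s,\gamma)$-cover with $\log|\mathcal N|\le C\gamma^{-5}\sqrt R\,(K/s)^{3/2}$.*

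*Proof.* We use three facts.

- The Hermitian $k\times k$ matrices of rank at most $l$ in the Frobenius unit ball have a $\gamma$-net whose cardinality has logarithm at most $Ckl\log(2/\gamma)$. This follows from [3, Lemma 3.1], applied to the real matrix $(\operatorname{Re}Z,\operatorname{Im}Z)$.
- If $P$ projects onto the top $k$ eigenvectors of $\Sigma$, then $\|P^\perp\Sigma\|_\infty\le\vartheta/(k+1)$.
- For Hermitian $Z$, the Hermitian part of $(I+P)ZP^\perp$ is $Z-PZP$.

(a) Let $J$ be the least integer with $2^J\ge16R/\gamma^2$. Order the eigenvalues of $Z\in T$ by decreasing modulus. For $0\le i<J$, let $Z_i$ be the spectral part of $Z$ with indices in $[2^i,2^{i+1})$. Then
$$\operatorname{rank}Z_i\le2^i,\qquad\|Z_i\|_\infty^2\le2^{-i},\qquad\Big\|Z-\sum_iZ_i\Big\|_2^2\le R2^{-J}\le\gamma^2/16 .$$
For a parameter $H>0$, let $P_i$ project onto the top $k_i=\min\{n,\lfloor H2^{-i}\rfloor\}$ eigenvectors of $\Sigma$. These projections do not depend on $Z$. Put
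$$W=\sum_iP_iZ_iP_i,\qquad Y_i=(I+P_i)Z_iP_i^\perp,\qquad Y=\sum_iY_i .$$
The Hermitian part of $Y$ is $\sum_iZ_i-W$, and
$$\nu(Y_i)^4\le(4\vartheta2^i/H)(4\cdot2^{-i})=16\vartheta/H .$$

We claim that $\|Y\|_2\le4$. Work in the ordered eigenbasis of $\Sigma$. For $k\le l$ we have $W_{kl}=\sum_{i:k_i\ge l}(Z_i)_{kl}=(\Pi_lZ)_{kl}$, where $\Pi_l$ is a spectral projection of $Z$. Thus $\sum_{k\le l}|W_{kl}|^2\le\|Ze_l\|_2^2$ for each $l$, and so $\|W\|_2^2\le2$. Moreover,
$$Y=\sum_iZ_iP_i^\perp+\sum_iP_iZ_i-W .$$
Each of the two sums has Frobenius norm at most one, because the $Z_i$ have orthogonal ranges. This proves the claim.

The additional summand $-(\operatorname{tr}Y)I/n$ of $\bar Y$ has $\nu^4\le4^4\vartheta/n^2\le C$. Lemma 8(iii) now gives
$$\mathbb E(|\bar f_Y|-s)_+^2\le s^{-2}\,\mathbb E|\bar f_Y|^4\le Cs^{-2}(1+J^4\vartheta/H).$$
This is at most $\gamma^2/16$ if $s\ge C/\gamma$ and $H=CJ^4\vartheta/(\gamma s)^2$, with sufficiently large constants.

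Replace each $P_iZ_iP_i$ by a point of a $\gamma/(4J)$-net, and call the resulting sum $W'$. Since $k_i2^i\le H$, the logarithm of the number of possible $W'$ is at most
$$CJH\log(8J/\gamma)\le C_\gamma R^{1/4}\vartheta/s^2 .$$
The matrix $Z-W'$ differs from the Hermitian part of $Y$ by at most $\gamma/2$ in Frobenius norm. By Lemma 8(i), the functions $\bar f_{W'}$ form a cover with error at most $\gamma/4+\gamma/\sqrt2\le\gamma$.

(b) Let $P$ project onto the top $k=\min\{n,\lfloor C'K/(s\gamma^2)\rfloor\}$ eigenvectors of $\Sigma$, where $C'$ is a large constant. Put $V=Z-PZP$. We first show that
$$\mathbb E(|\bar f_V|-s)_+^2\le\gamma^2/16. \tag{8}$$
This is trivial if $k=n$. Otherwise let $Y=(I+P)ZP^\perp$ and $M=|V|+|\operatorname{tr}V|I/n$. Then $|\bar f_V|^3\le|\bar f_Y|^2f_M$. We have $[\bar Y]\le2$, $\operatorname{tr}M\le4\sqrt R$ and $\|M\|_\infty\le2$. Also,
$$\|\bar Y\Sigma^{1/2}\|_2\le2\sqrt{\vartheta/(k+1)}+2\sqrt{\vartheta/n}\le4\sqrt{\vartheta/(k+1)} .$$
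Lemma 8(ii) gives $\mathbb E|\bar f_V|^3\le C(\sqrt R+K/(k+1))$. Dividing by $s$ proves (8).

The matrix $PZP$ has nuclear norm at most $\sqrt R$. Spectral truncation therefore approximates it within $\gamma/4$ by a matrix of rank at most
$$\min\{k,16R/\gamma^2\}\le4\sqrt{kR}/\gamma .$$
These matrices have a $\gamma/4$-net whose cardinality has logarithm at most $C\gamma^{-2}\sqrt R\,k^{3/2}$. We conclude as in (a). ☐

### D. Summing over the layers

For $u,s'>0$, put $\phi_{u,s'}(t)=\min\{(|t|-u)_+,s'\}$.

**Lemma 12.** *Let $48\le s\le s'$, and let $\mathcal N$ be an $(s/16,\gamma)$-cover. With probability at least $1-e^{-x}$, all $Z\in T$ with $|\operatorname{tr}Z|\le3$ satisfy*
$$\mathbb E_m\phi_{s/4,s'}(f_Z)^2\ge\tfrac18\mathbb E\phi_{s/2,s'}(f_Z)^2-5\gamma^2-C\,\frac{Q+s'^2x}m,$$
*where $Q=Rn+\sqrt R\,ns'/\gamma+s'^2\log|\mathcal N|$.*

*Proof.* Take $\Lambda=\sqrt R+2s'/\gamma$ and $\phi=\phi_{s/4,s'}$. Apply Lemma 10 to every weight $y=\phi_{3s/8,s'}(h)$, $h\in\mathcal N$, with $x+\log|\mathcal N|$ in place of $x$, and take a union bound.

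Given $Z$, choose $h$ from the cover. Since $|\operatorname{tr}Z|\le s/16$, we have $|f_Z-h|\le s/8+d$ for a function $d\ge0$ with $\|d\|_{L_2}\le\gamma$. Consequently,
$$\phi_{s/2,s'}(f_Z)\le y+d,\qquad y\le\phi(f_Z)+d .$$
The second inequality gives $0\le y-v_Z\le d+s'1_{\{g_Z\ne f_Z\}}$. By (6), $\|y-v_Z\|_{L_2}\le2\gamma$, so $\mathbb Ev_Z^2\ge\frac12\|y\|_{L_2}^2-4\gamma^2$.

Since $v_Z\le\phi(f_Z)$ and $C\|y\|_{L_2}\sqrt\kappa\le\frac14\|y\|_{L_2}^2+C^2\kappa$, Lemma 10 yields
$$\mathbb E_m\phi(f_Z)^2\ge\tfrac14\|y\|_{L_2}^2-4\gamma^2-C(Q+s'^2x)/m .$$
Finally, $\|y\|_{L_2}^2\ge\frac12\mathbb E\phi_{s/2,s'}(f_Z)^2-\gamma^2$. ☐

We now prove (4). Fix $\gamma=1/400$ and a large absolute constant $A$. Let $L=\min\{R,1+\vartheta\}^{1/2}$, and let $N\ge4$ be the least integer with $2^NL\ge K$. Define
$$s_i=A\,2^iL^{\min\{i,4\}/4}\quad(0\le i\le N),\qquad S=s_N .$$
Then $A\max\{L,K\}\le S\le16A\max\{L,K\}$.

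*Values above $S$.* Let $Z\in T$ with $|\operatorname{tr}Z|\le3$. Lemma 8 gives
$$\mathbb E|f_Z|^3\le\mathbb Ef_Z^2f_{|Z|}\le C(\sqrt R+K),\qquad\mathbb Ef_Z^4\le C(1+\vartheta).$$
Use the first estimate if $L=\sqrt R$, and the second otherwise. For large $A$ we obtain $\mathbb Ef_Z^21_{\{|f_Z|>S\}}\le1/4$. Hence
$$\mathbb E\min\{f_Z^2,S^2\}\ge1/4. \tag{9}$$

*The bottom layer.* Apply Lemma 10 with $y=s'=s_0=A$, $\phi(t)=|t|$ and $\Lambda=\sqrt R+2A/\gamma$. By (6), if $m\ge CRn$, then with probability at least $1-e^{-cm}$,
$$\mathbb E_m\min\{f_Z^2,s_0^2\}\ge\mathbb E\min\{f_Z^2,s_0^2\}-2\gamma^2\quad\text{for all }Z\in T. \tag{10}$$
If $|\operatorname{tr}Z|>3$, then $\mathbb P(|f_Z|\ge1)\ge1/2$ by Lemma 8(i). Thus (10) already proves (4) for these $Z$. From now on, let $|\operatorname{tr}Z|\le3$.

*The other layers.* For $1\le i\le N$, we apply Lemma 12 with $(s,s')=(s_{i-1},s_i)$ and parameters $\gamma_i,x_i$. Write $Q_i$ for the corresponding value of $Q$.

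For $i\le4$, take $\gamma_i=\gamma$ and the cover from Lemma 11(a). Since $s_i\le C\sqrt R$ and $(s_i/s_{i-1})^2\le4R^{1/4}$, we get
$$Q_i\le C(Rn+\sqrt R\,\vartheta).$$

Layers with $i\ge5$ occur only if $K>16L$. In that case $\vartheta>n\ge R$, so $L=\sqrt R$. Also $2^{N-1}\sqrt R<K$ and $S\le2AK$. Take
$$\gamma_i=\gamma\,2^{-\min\{i,N-i\}/20}.$$
For large $A$ we have $s_{i-1}/16=A2^{i-5}\sqrt R\ge C\sqrt R/\gamma_i^2$, so Lemma 11(b) applies. Using $s_i=2^{-(N-i)}S$ and $\gamma_i\ge\gamma2^{-(N-i)/20}$, we find
$$\sum_{i\ge5}Q_i\le(N-4)Rn+C\sqrt R\,nK\sum_{k\ge0}2^{-19k/20}+C\sqrt R\,K^2\sum_{k\ge0}2^{-k/4}.$$
Each term is at most $C\sqrt R\,\vartheta$, since $N-4\le K/\sqrt R$ and $K\le n$. In all cases, therefore,
$$\sum_{i=1}^NQ_i\le C(Rn+\sqrt R\,\vartheta),\qquad\sum_{i=1}^N\gamma_i^2\le34\gamma^2. \tag{11}$$
Choose $x_i=c_0m2^{-(N-i)}/s_i^2$ for a small constant $c_0$. Then $\sum_is_i^2x_i\le2c_0m$ and $x_i\ge2^{N-i}c_0m/S^2$.

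*Conclusion.* For every real $t$,
$$\min\{t^2,s_0^2\}+\sum_{i=1}^N\phi_{s_{i-1}/4,s_i}(t)^2\le24t^2,$$
$$\min\{t^2,s_0^2\}+4\sum_{i=1}^N\phi_{s_{i-1}/2,s_i}(t)^2\ge\min\{t^2,S^2\}.$$
In the first sum, the last nonzero term is at most $t^2$. The earlier terms total at most $\frac43(4t)^2$, because $s_i\ge2s_{i-1}$. For the second inequality with $|t|>s_0$, use the largest $i$ for which $s_{i-1}<|t|$.

Add (10) and the estimates of Lemma 12, and use (9) and (11). This gives
$$24\,\mathbb E_mf_Z^2\ge\frac1{128}-172\gamma^2-Cc_0-C\,\frac{Rn+\sqrt R\,\vartheta}m\ge\frac1{256},$$
provided that $c_0$ is small and $C_1$ is large.

The failure probability is at most $e^{-cm}+\sum_{k\ge0}\exp(-2^kc_0m/S^2)$. Since $S^2\le CB$, $B\ge1$ and $m/B\ge C_1$, this is at most $e^{-C_2m/B}\le1/10$ for suitable constants. This proves (4), and Theorem 2 follows from Theorem 7. ☐

## IV. Proofs of Theorems 4 and 5

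### A. The designs

Fix $t\ge4$ and $n\ge4$. Let $\xi=(\xi_1,\xi_2)$ be a finitely supported nonnegative random vector with $\xi_1+\xi_2\le n$. Let $\omega_1,\omega_2$ be uniform $(t+1)$-th roots of unity. Let $v$ be drawn from an exact $t$-design in $\mathbb C^{n-2}$, which exists by Carathéodory's theorem. Take $\xi,\omega_1,\omega_2,v$ independent, and set
$$a=\sqrt n\,w=\big(\sqrt{\xi_1}\,\omega_1,\ \sqrt{\xi_2}\,\omega_2,\ \sqrt{n-\xi_1-\xi_2}\;v\big). \tag{12}$$
Put $\xi^0=(n|w^0_1|^2,n|w^0_2|^2)$ and $\beta=n/(n+1)$. Then
$$\mathbb E\xi_i^0=1,\qquad\mathbb E(\xi^0_i)^2=2\beta,\qquad\mathbb E\xi_1^0\xi_2^0=\beta. \tag{13}$$

**Lemma 13.** *Let $1\le q\le t$. If $\xi$ and $\xi^0$ have the same moments of degree less than $q$, then $\delta_{q-1}=0$ and*
$$\delta_t\le\binom tq\Big(\frac2n\Big)^q\big(\mathbb E(\xi_1+\xi_2)^q+(q+1)!\big).$$

*Proof.* Let $\pi_\xi=(\xi_1,\xi_2,n-\xi_1-\xi_2)/n$. Decompose $w^{\otimes t}$ according to the numbers $k=(k_1,k_2)$ of factors equal to $e_1$ and $e_2$. The squared norm of the $k$-th component is the multinomial probability $p_k(\xi)$ for $t$ draws from $\pi_\xi$.

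Averaging over the phases removes all cross terms. Averaging over $v$ then gives
$$\mathbb E(ww^*)^{\otimes t}=\sum_k\mathbb Ep_k(\xi)\,\tau_k ,$$
where $\tau_k$ is the projection onto the $k$-th component of the symmetric subspace, normalized to trace one. The same formula holds for $w^0$ and $\xi^0$. At order $q-1$ it involves only matching moments, so $\delta_{q-1}=0$. At order $t$ it gives
$$\delta_t\le\big\|\mathbb E\pi_\xi^{\otimes t}-\mathbb E\pi_{\xi^0}^{\otimes t}\big\|_{\ell_1}.$$

Expand $\pi_\xi^{\otimes t}$ around $\xi=0$. The segment from $\pi_0$ to $\pi_\xi$ consists of probability vectors and has $\ell_1$-length $2(\xi_1+\xi_2)/n$. The Taylor remainder after degree $q-1$ thus has norm at most $\binom tq(2(\xi_1+\xi_2)/n)^q$. The polynomial parts cancel in expectation. Finally, $(\xi_1^0+\xi_2^0)/n$ has the law $\mathrm{Beta}(2,n-2)$, so $\mathbb E(\xi_1^0+\xi_2^0)^q\le(q+1)!$. ☐

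First take $\xi=(1,1)$ and $q=2$. Then $\delta_t\le40\binom t2n^{-2}$. Since $\binom{n+3}4\le n^4/6$, this is a 4-design of accuracy $40n^2$. Its first two coordinates always have modulus one, which proves Theorem 4(b).

Next let $3\le K\le n$ be a parameter, and put $\zeta=\beta/(1-\beta/K)\le3/2$. Define
$$\xi=\begin{cases}(K,0)\text{ or }(0,K)&\text{with probability }\beta/K^2\text{ each},\\ (\zeta,\zeta)&\text{with probability }(1-\beta/K)^2/\beta,\\ (0,0)&\text{otherwise.}\end{cases} \tag{14}$$
The specified probabilities sum to $1+1/n-2/K+3\beta/K^2\le1$. Direct substitution shows that $\xi$ has the moments (13), and that $\mathbb E(\xi_1+\xi_2)^3\le2K+12$. By Lemma 13, (12) is an exact 2-design with
$$\delta_t\le112\binom t3Kn^{-3}.$$
For $t=4$, it has accuracy $75Kn$.

### B. Cancelling the informative measurements

Sample from the design given by (14). Let $Z_0=e_1e_1^*-e_2e_2^*$, and put
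$$y_j=a_j^*Z_0a_j\in\{0,\pm K\},\qquad Z_1=\frac1{n^2}\sum_jy_ja_ja_j^*,\qquad z=\mathcal A(Z_0-Z_1).$$

**Lemma 14.** *If $m\le n^2$, then $\mathbb E\|Z_1\|_1\le2m/(Kn)$ and $\mathbb E\|z\|_2^2\le6m^2/n^2$.*

*Proof.* The first bound follows from $\mathbb E|y_j|\le2/K$. For the second, note that
$$z_i=-n^{-2}\sum_{j\ne i}y_j|\langle a_i,a_j\rangle|^2 .$$
The 2-design property gives $\mathbb Ey_j^2\le2$, $\mathbb Ey_ja_ja_j^*=\beta Z_0$, and $\mathbb E|\langle a_i,u\rangle|^4\le2\|u\|_2^4$. When the sum is squared, each diagonal term therefore has mean at most $4n^2$. Each off-diagonal term has mean $\beta^2\mathbb Ey_i^2\le2$. Hence
$$\mathbb Ez_i^2\le4m/n^2+2m^2/n^4\le6m/n^2. \qquad\text{☐}$$

We now pass to positive semidefinite matrices of rank at most $r$. We use a version of Maurey's empirical method [15] with random phases.

**Lemma 15.** *Let $0<\alpha\le1$, $D\ge1$ and $m\le\alpha\min\{n^2,\sqrt r\,Kn\}$. Then $\mathcal A$ is $D$-robust at rank $r$ with probability at most $9D\sqrt\alpha$.*

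*Proof.* Let $y_j^\pm$ be the positive and negative parts of $y_j$. Put $u_0=e_1$ and $u_j=(y_j^-)^{1/2}a_j/n$ for $1\le j\le m$. With independent phases $\chi_{lj}$, uniform on the unit circle, define
$$X=\frac1r\sum_{l=1}^r\Big(\sum_{j=0}^m\chi_{lj}u_j\Big)\Big(\sum_{j=0}^m\chi_{lj}u_j\Big)^* .$$
Define $X'$ in the same way from $e_2$, the numbers $y_j^+$, and independent phases. Both matrices are positive semidefinite of rank at most $r$. Conditionally on the sample, $X-X'$ has mean $Z_0-Z_1$.

Fix $1\le i\le m$, and put $q_j=|\langle a_i,u_j\rangle|^2$. The conditional variance of $a_i^*Xa_i$ is $r^{-1}\sum_{j\ne k}q_jq_k$. Here $q_0=\xi_{i1}$ and $q_i=y_i^-$, so (14) gives
$$q_0q_i=0,\qquad\|q_0+q_i\|_{L_2}\le3 .$$
Also $\mathbb Ey_j^-a_ja_j^*\preceq e_2e_2^*+I/K$ by (12) and (14). Given $a_i$, the $q_j$ with $j\notin\{0,i\}$ are thus independent, with means at most
$$\mu_i=n^{-2}(\xi_{i2}+n/K).$$
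Put $\lambda=m/(Kn)\le\alpha\sqrt r$. Since $K\le n$, we have $\|m\mu_i\|_{L_2}\le3\lambda$. It follows that
$$\frac1r\,\mathbb E\sum_{j\ne k}q_jq_k\le\frac1r\,\mathbb E\big[2(q_0+q_i)m\mu_i+(m\mu_i)^2\big]\le\frac{18\lambda+9\lambda^2}r\le27\alpha .$$
The same estimate holds for $X'$. Together with Lemma 14, this gives
$$\mathbb E\|\mathcal A(X-X')\|_2^2\le60\alpha m. \tag{15}$$

For $j\ge1$, the first coordinate of $u_j$ vanishes. Hence $X_{11}=1$. On the other hand, $X'_{11}\ge0$ and $\mathbb EX'_{11}=\beta m/n^2\le\alpha$.

Suppose that $\mathcal A$ is $D$-robust. Apply the decoder to the midpoint of $\mathcal A(X)$ and $\mathcal A(X')$, with $\eta$ equal to half their distance. This gives $\|X-X'\|_2\le D\|\mathcal A(X-X')\|_2/\sqrt m$, and therefore
$$1\le X'_{11}+D\|\mathcal A(X-X')\|_2/\sqrt m .$$
By (15) and Markov's inequality, this event has probability at most $\alpha+D\sqrt{60\alpha}\le9D\sqrt\alpha$. ☐

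### C. Proof of Theorem 4(a)

Robustness always requires $m\ge rn$. Indeed, the Hermitian matrices supported on the union of the first $r$ rows and columns form a space of dimension $2rn-r^2\ge rn$. Each of them has at most $r$ positive and at most $r$ negative eigenvalues. If $m<rn$, some nonzero $Z$ in this space satisfies $\mathcal A(Z_+)=\mathcal A(Z_-)$.

If $\theta<225n$, take any exact 4-design. For small $c_1$, the hypothesis forces $m<rn$.

If $\theta\ge225n$, use (14) with $t=4$ and $K=\min\{n,\theta/(75n)\}$. We may assume $m\ge rn$. For $c_1\le1/2$, the hypothesis then gives $m\le2c_1D^{-2}\sqrt r\,\theta$, and hence
$$m\le150c_1D^{-2}\min\{n^2,\sqrt r\,Kn\}.$$
Lemma 15 completes the proof when $c_1$ is small enough. ☐

### D. Proof of Theorem 5

Use (14) with $t=4$ and $K=\theta/(75n)$. We remove the residual $z$ by a further small correction.

We need the following result [16, Theorem 5.62]. Let $\varphi_1,\dots,\varphi_m$ be independent unit vectors in $\mathbb R^d$, where $m\le d$ and $\mathbb E\varphi_j\varphi_j^T=I/d$. Their Gram matrix $G$ satisfies
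$$\mathbb E\|G-I\|_\infty\le C\big(\log(2m)\ \mathbb E\max_iS_i\big)^{1/2},\qquad S_i=\sum_{j\ne i}\langle\varphi_i,\varphi_j\rangle^2 .$$

With $k=n-2$, apply this to $\varphi_j=(v_jv_j^*-I/k)/\sqrt{1-1/k}$. These vectors lie in the space of traceless Hermitian matrices, of dimension $d=k^2-1$, and the design property gives the required covariance.

Given $v_i$, the summands of $S_i$ are independent. Since $v$ is an exact 4-design, they have mean $1/d$ and variance at most $C/n^4$. Thus
$$\mathbb E\max_iS_i\le m/d+\Big(\sum_i\operatorname{Var}S_i\Big)^{1/2}\le Cm/n^2 .$$
As $m\le c_2n^{3/2}$, a small $c_2$ ensures that $G\succeq I/2$ with probability at least $19/20$.

On this event, restrict to the last $n-2$ coordinates and use $n-\xi_1-\xi_2\ge n/2$. We obtain
$$\Big\|\sum_jx_ja_ja_j^*\Big\|_2\ge\frac n4\|x\|_2\qquad\text{for all }x\in\mathbb R^m .$$
Hence there is $Z_2\in\mathcal H_n$ with $\mathcal A(Z_2)=z$ and $\|Z_2\|_1\le\sqrt n\|Z_2\|_2\le4\|z\|_2/\sqrt n$. In particular, $\mathcal A(Z_1+Z_2)=\mathcal A(Z_0)$.

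By Lemma 14,
$$\mathbb E\Big(\|Z_1\|_1+\frac{4\|z\|_2}{\sqrt n}\Big)\le\frac{2m}{Kn}+\frac{4\sqrt6\,m}{n^{3/2}}\le\frac{160m}\theta .$$
For small $c_2$, Markov's inequality now shows that, with probability at least $9/10$, the feasible matrix $Z_1+Z_2$ has nuclear norm less than $2=\|Z_0\|_1$. ☐
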